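\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Shared Constraints and the Topology of Weakly Sharp Sets of Normalized Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Weak sharpness is a standard hypothesis in finite convergence results for jointly convex generalized Nash games. We ask how complicated a weakly sharp set of normalized Nash equilibria can be when no monotonicity is assumed. The answer depends only on the number $N$ of players and the number $k\geq1$ of shared linear constraints. For arbitrary compact convex private strategy sets, under Slater's condition and Lipschitz continuity of the gradients, we prove that such a set has the homotopy type of a finite cell complex of dimension at most $(N-1)(k-1)$. We then show that this bound is attained for all $N$ and $k$. In particular, the set is contractible if at most one constraint is shared, however many players there are. As an application, we show that two shared constraints suffice to rule out a uniform bound on the number of steps of any continuous iterative method.
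}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), the choices open to a player depend on what the others do. Rosen \cite{rosen} singled out the jointly convex case. Here player $i\in\{1,\dots,N\}$ selects $x_i\in\R^{n_i}$ to minimize a loss $\theta_i(x_{-i},x_i)$, and the whole profile $x\in\R^n$ has to lie in one closed convex set $X$. In most models the players have private strategy sets $C_i$ and compete for $k$ resources, so that
\begin{equation}\label{X}
X=\Big\{x\in C=\prod_{i=1}^N C_i\ \Big|\ Ax=\sum_{i=1}^N A_ix_i\leq b\Big\},\qquad b\in\R^k .
\end{equation}
We call $A_ix_i$ the \emph{share} of player $i$. Put $F(x)=(\nabla_{x_i}\theta_i(x))_{i=1}^N$. When each loss is convex in its owner's variable, every point of
\[
X^*=\{p\in X\mid \ip{F(p),x-p}\geq0\ \text{for all }x\in X\}
\]
solves the GNEP \cite{ffp}. These points are the \emph{normalized Nash equilibria} (NNE).

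Weak sharpness was developed by Burke-Ferris \cite{burke} to obtain finite convergence for optimization problems with more than one solution. It has since been studied for variational inequalities \cite{marcotte,liu} and nonconvex programs \cite{ward}. Sultana-Valecha \cite{sv} brought it to NNE. Assuming that the regularized Nikaido-Isoda function is convex in its first argument, they characterized weak sharpness by an error bound and by linear conditioning, and deduced finite termination of a proximal point algorithm. That assumption forces $X^*$ to be a single point (Remark \ref{single}). It is therefore natural to ask what weak sharpness says about $X^*$ on its own. In particular, how many constraints must the players share before a weakly sharp set of NNE can have a hole of a given dimension?

Without a growth condition, equilibrium sets can be very complicated. See Balkenborg-Vermeulen \cite{bv} for finite games and Soleymani et al.\ \cite{sfjp} for first-order equilibria of nonconvex quadratic games. Restrictions are known when there is a potential. Thoma et al.\ \cite{tsh} proved connectedness for incave potential games, and Boumal et al.\ \cite{bcr} identified the minimizer sets of smooth Polyak-\L ojasiewicz functions on Euclidean spaces with the contractible manifolds. The closest result we know that counts shared constraints is due to Dorsch et al.\ \cite{djs}. For generic smooth data, the Fritz John points of a GNEP, with their multipliers, form a manifold whose dimension is $N-1$ times the number of active shared constraints. That is a local statement about all generalized equilibria, and it does not involve sharpness.

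In this work we show that a weakly sharp set of NNE is homotopy equivalent to a finite CW complex of dimension at most
\[
(N-1)(k-1),
\]
and that no smaller number is possible. We assume no monotonicity, potential or genericity, and the sets $C_i$ may be nonsmooth and of any dimension. The bound is not a dimension count: in our examples $X^*$ itself has dimension $(N-1)k$. As in the theorem of Andreotti-Frankel \cite{af} on Stein manifolds, the proof produces a function all of whose critical points have small index.

Section \ref{prelim} fixes the assumptions and notation. Section \ref{sharp} treats weak sharpness for nonconvex $X^*$ and shows that $X^*$ can bend only in directions that change the shares. We prove the bound in Section \ref{bound}. Section \ref{attain} constructs games attaining it and draws a consequence for finite termination.

\section{Preliminaries and Notations}\label{prelim}

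We write $B$ for the closed unit ball, $\mathbf 1$ for the vector of ones, $S^\circ$ for the polar cone of $S$, and $\nabla^2f(x)[h]$ for $\ip{\nabla^2f(x)h,h}$. For a closed set $S$ and $p\in S$, the tangent cone $T_S(p)$ consists of all limits of $(q_m-p)/t_m$ with $q_m\in S$ and $t_m\downarrow0$. The normal cone is $N_S(p)=T_S(p)^\circ$. It contains $z-p$ whenever $p$ is a point of $S$ nearest to $z$.

An \emph{arc in $S$ from $p$ with velocity $h$} is a family $q(t)\in S$ with $q(t)=p+th+o(t)$ as $t\downarrow0$. Continuity is not required. If $S$ is convex, every tangent vector is the velocity of an arc.

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $X$ is given by (\ref{X}), each $C_i$ is compact and convex, and $A\bar x\leq b-\rho\mathbf 1$ for some $\bar x\in C$ and $\rho>0$.
\item[(A2)] Each $\theta_i:\R^n\to\R$ has a locally Lipschitz gradient and is convex in $x_i$.
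\end{itemize}
Thus $X^*$ is nonempty and compact. Let $L>0$ be a Lipschitz constant of $F$ on $C+B$.

For $p\in X$, let $J=J(p)$ be the set of shared constraints binding at $p$, and let $A^J$, $A_i^J$ consist of the corresponding rows. By (A1) and \cite[Corollary 23.8.1]{rock},
\begin{equation}\label{cones}
\begin{aligned}
N_X(p)&=N_C(p)+\{A^T\lambda\mid \lambda\geq0,\ \lambda_l=0\text{ for }l\notin J\},\\
T_X(p)&=\Big\{h\in\prod_iT_{C_i}(p_i)\ \Big|\ A^Jh\leq0\Big\}.
\end{aligned}
\end{equation}

For $a>0$, the regularized Nikaido-Isoda (NI) function and its gap function are
\[
\psi_a(x,y)=\sum_{i=1}^N\big[\theta_i(x)-\theta_i(x_{-i},y_i)\big]-\frac a2\norm{x-y}^2,\qquad V_a(x)=\max_{y\in X}\psi_a(x,y).
\]

\begin{lemma}\cite{hk}\label{gap}
On $X$, the function $V_a$ is continuous and nonnegative, and its zero set is $X^*$.
\end{lemma}

A compact set $S$ has \emph{positive reach} if every point $z$ close enough to $S$ has a unique nearest point $\pi(z)\in S$.

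\begin{lemma}\cite[Theorems 4.8 and 4.18]{federer}\label{reach}
A compact set $S$ has positive reach iff there is $c\geq0$ with $d(q-p,T_S(p))\leq c\norm{q-p}^2$ for all $p,q\in S$. In that case the tangent cones of $S$ are convex. Moreover, on a neighbourhood of $S$, the map $\pi$ is Lipschitz and $\frac12d(\cdot,S)^2$ has gradient $z-\pi(z)$.
\end{lemma}

For such a set, $\Lambda_S(p)=T_S(p)\cap(-T_S(p))$ is a linear subspace.

\section{Weak Sharpness for a Nonconvex Set of Equilibria}\label{sharp}

Since $X^*$ need not be convex, we use the pointwise form of the inclusion in \cite{marcotte,sv}, with the cones defined above.

\begin{definition}
The set $X^*$ is weakly sharp if there is $\gamma>0$ such that
\[
-F(p)+\gamma B\subseteq[T_X(p)\cap N_{X^*}(p)]^\circ\quad\text{for all }p\in X^*.
\]
Equivalently, $\ip{F(p),h}\geq\gamma\norm h$ for all $p\in X^*$ and $h\in T_X(p)\cap N_{X^*}(p)$.
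\end{definition}

We first check that this is still equivalent to the error bound of \cite[Theorem 3.1]{sv}. The arguments adapt those for the convex case \cite{burke,marcotte,sv}.

\begin{theorem}\label{equiv}
The following statements are equivalent, each being understood for some $\gamma>0$.
\begin{itemize}
\item[(a)] $X^*$ is weakly sharp.
\item[(b)] $V_a(x)\geq\gamma\,d(x,X^*)$ for all $x\in X$.
\item[(c)] For some $c\geq0$, we have $\gamma\,d(x,X^*)\leq\ip{F(p),x-p}+c\norm{x-p}^2$ for all $x\in X$ and $p\in X^*$.
\item[(d)] $\gamma\,d(h,T_{X^*}(p))\leq\ip{F(p),h}$ for all $p\in X^*$ and $h\in T_X(p)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a), and let $p\in X^*$ be nearest to $x\in X$. Then $x-p\in T_X(p)\cap N_{X^*}(p)$. By (A2),
\begin{align*}
V_a(x)\geq\psi_a(x,p)&\geq\sum_i\ip{F_i(x_{-i},p_i),x_i-p_i}-\frac a2\norm{x-p}^2\\
&\geq\gamma\norm{x-p}-\Big(NL+\frac a2\Big)\norm{x-p}^2 .
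\end{align*}
This gives (b) near $X^*$. Away from $X^*$, it follows from Lemma \ref{gap} and compactness.

For $x,y\in X$ and $p\in X^*$, (A2) and $\ip{F(p),p-y}\leq0$ give
\[
\psi_a(x,y)\leq\ip{F(x),x-y}-\frac a2\norm{x-y}^2\leq\ip{F(p),x-p}+\frac{L^2}{2a}\norm{x-p}^2 .
\]
Hence (b) implies (c).

Assume (c). Take an arc $x(t)$ in $X$ from $p$ with velocity $h$, and let $p(t)\in X^*$ be nearest to $x(t)$. The bounded family $(p(t)-p)/t$ has a cluster point $g\in T_{X^*}(p)$, and (c) gives $\gamma\norm{h-g}\leq\ip{F(p),h}$. This proves (d).

Finally, (d) implies (a) because $d(h,T_{X^*}(p))=\norm h$ for $h\in N_{X^*}(p)$.
\end{proof}

\begin{remark}\label{single}
Suppose $\psi_a(\cdot,y)$ is convex for each $y\in X$, as in \cite{sv}. Since $\nabla_x\psi_a(p,p)=F(p)$, any $p,q\in X^*$ satisfy
\[
0\leq\ip{F(p),q-p}\leq\psi_a(q,p)\leq\ip{F(q),q-p}-\frac a2\norm{q-p}^2\leq-\frac a2\norm{q-p}^2 .
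\]
So $X^*$ is a singleton, and our definition agrees with that of \cite{sv}. We do not make this assumption.
\end{remark}

When $X^*$ is weakly sharp, we fix one $\gamma$ for which (a)--(d) all hold. Part (c) of the next lemma is an analogue of Bangert's theorem \cite{bangert} on sublevel sets of semiconvex functions.

\begin{lemma}\label{basic}
Let $X^*$ be weakly sharp and $p\in X^*$.
\begin{itemize}
\item[(a)] $T_{X^*}(p)=T_X(p)\cap F(p)^\perp$, and each vector in this cone is the velocity of an arc in $X^*$ from $p$.
\item[(b)] $\gamma\ip{\nu,x-p}\leq\norm\nu\ip{F(p),x-p}$ for all $\nu\in N_{X^*}(p)$ and $x\in X$.
\item[(c)] $X^*$ has positive reach.
\end{itemize}
\end{lemma}

\begin{proof}
For $q\in X^*$, the variational inequalities at $p$ and $q$ give
\begin{equation}\label{two}
0\leq\ip{F(p),q-p}\leq\ip{F(p)-F(q),q-p}\leq L\norm{q-p}^2 .
\end{equation}
Hence $T_{X^*}(p)\subseteq T_X(p)\cap F(p)^\perp$. Conversely, by Theorem \ref{equiv}(c), an arc in $X$ from $p$ with velocity orthogonal to $F(p)$ stays within $o(t)$ of $X^*$. This proves (a).

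Part (b) follows from $\ip{\nu,x-p}\leq\norm\nu\,d(x-p,T_{X^*}(p))$ and Theorem \ref{equiv}(d). Part (c) follows from Theorem \ref{equiv}(d), (\ref{two}) and Lemma \ref{reach}.
\end{proof}

Write $\Lambda(p)=\Lambda_{X^*}(p)$ and $\Lambda_i=\Lambda_{C_i}(p_i)$. The functional $\ip{F(p),\cdot}$ is nonnegative on $T_X(p)$, so it vanishes on every line through the origin in that cone. Therefore Lemma \ref{basic}(a) and (\ref{cones}) yield
\begin{equation}\label{lin}
\Lambda(p)=\Big\{h\in\prod_i\Lambda_i\ \Big|\ A^Jh=0\Big\}.
\end{equation}

\subsection{Relation between the Curvature of $X^*$ and the Shares}

By (\ref{two}), $-F$ is monotone on $X^*$. By (A2), $F$ is monotone along the moves of a single player. The next lemma plays these two facts against each other. It is important that its constant does not depend on $p$.

\begin{lemma}\label{curv}
Let $X^*$ be weakly sharp. There is $K>0$ such that for all $p\in X^*$, $\nu\in N_{X^*}(p)$, $h\in\Lambda(p)$ and every arc $q(t)$ in $X^*$ from $p$ with velocity $h$,
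\[
\limsup_{t\downarrow0}\frac{\ip{\nu,q(t)-p}}{t^2}\leq K\norm\nu\,\norm h\sum_{i=1}^N\norm{A_i^Jh_i}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the diameter of $C$ and $M=\max_C\norm F$. Put $s_i=\norm{A^J_ih_i}$ and $s=\sum_is_i$. Let $e^i\in\R^n$ have $i$-th block $h_i$ and all other blocks zero.

We first show that $e^i$ is nearly tangent to $X^*$. By (\ref{cones}), there is $\lambda\geq0$ supported on $J$ with $\ip{F(p)+A^T\lambda,x-p}\geq0$ for all $x\in C$. Taking $x=\bar x$ gives $\norm\lambda\leq MD/\rho$. Since $\pm e^i\in T_C(p)$, we also have
\[
\ip{F(p),e^i}=-\ip{\lambda,A_ih_i}\leq MDs_i/\rho .
\]
By (\ref{cones}), the vector $\tilde e=e^i+(s_i/\rho)(\bar x-p)$ lies in $T_X(p)$, and $\ip{F(p),\tilde e}\leq2MDs_i/\rho$. Apply Theorem \ref{equiv}(d) to $\tilde e$. It shows that the projection $g^i$ of $e^i$ onto the convex cone $T_{X^*}(p)$ satisfies
\begin{equation}\label{near}
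\norm{g^i-e^i}\leq c_1s_i,\qquad c_1=\frac D\rho\Big(1+\frac{2M}\gamma\Big).
\end{equation}
Also $\norm{g^i}\leq\norm{e^i}\leq\norm h$.

Next, put $\Phi(y)=\ip{F(p)-F(y),y-p}$. For $y,y'\in p+B$,
\[
|\Phi(y)-\Phi(y')|\leq L\big(\norm{y-p}+\norm{y'-p}\big)\norm{y-y'} .
\]
Convexity of $\theta_i$ in $x_i$ gives $\Phi(p+tNe^i)\leq0$. By Lemma \ref{basic}(a), there is an arc $q^i(t)$ in $X^*$ from $p$ with velocity $Ng^i$. From (\ref{two}) and (\ref{near}) we obtain
\[
\ip{F(p),q^i(t)-p}\leq\Phi(q^i(t))\leq2LN^2c_1\norm h\,s_i\,t^2+o(t^2).
\]
The average $x(t)=\frac1N\sum_iq^i(t)$ lies in $X$ and satisfies
\begin{equation}\label{avg}
\ip{F(p),x(t)-p}\leq2LNc_1\norm h\,s\,t^2+o(t^2).
\end{equation}

The arc $x(t)$ has velocity $\sum_ig^i$, while $h=\sum_ie^i$. Hence $\norm{q(t)-x(t)}\leq c_1st+o(t)$. Since $q(t)\in X^*$,
\[
\ip{F(p),q(t)-x(t)}\leq\ip{F(p)-F(q(t)),q(t)-x(t)}\leq Lc_1\norm h\,s\,t^2+o(t^2).
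\]
Add (\ref{avg}) and apply Lemma \ref{basic}(b). Any positive $K\geq(2N+1)Lc_1/\gamma$ has the required property.
\end{proof}

\section{Homotopy Dimension of a Weakly Sharp Set of Normalized Nash Equilibria}\label{bound}

We need two lemmas that do not involve games. The first belongs to the Morse theory of sets of positive reach, which is due to Fu \cite{fu}. We include a proof of the version we use.

\begin{lemma}\label{morse}
Let $S\subset\R^n$ be compact with positive reach, and let $f\in C^\infty(\R^n)$ have positive definite Hessian on $S$. Let $\eta>0$ and let $m\geq0$ be an integer. Suppose that whenever $p\in S$, $\nu\in N_S(p)$ and $\norm{\nu+\nabla f(p)}\leq\eta$, there is a subspace $W$ of codimension at most $m$ in $\Lambda_S(p)$ such that
\begin{equation}\label{hyp}
\limsup_{t\downarrow0}\frac{\ip{\nu,q(t)-p}}{t^2}\leq\frac18\nabla^2f(p)[h]
\end{equation}
for every arc $q(t)$ in $S$ from $p$ with velocity $h\in W$. Then $S$ is homotopy equivalent to a finite CW complex of dimension at most $m$.
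\end{lemma}

\begin{proof}
Write $d=d(\cdot,S)$. Choose $r>0$ so small that Lemma \ref{reach} applies on a neighbourhood of $U=\{d\leq r\}$ and that, for $z\in U$,
\[
\norm{\nabla f(z)-\nabla f(\pi(z))}\leq\eta/2,\qquad\nabla^2f(z)\succeq\tfrac12\nabla^2f(\pi(z)).
\]
For $\norm v\leq\eta/2$, put $G(z)=f(z)+\frac\kappa2d(z)^2-\ip{v,z}$. Fix $\kappa\geq\max_U\norm{\nabla^2f}$ so large that, for all such $v$,
\begin{equation}\label{strict}
\begin{aligned}
G(z)&<\kappa r^2/8&&\text{if }d(z)\leq r/4,\\
G(z)&>\kappa r^2/8&&\text{if }3r/4\leq d(z)\leq r,\\
\ip{\nabla G(z),z-\pi(z)}&>0&&\text{if }r/4\leq d(z)\leq r.
\end{aligned}
\end{equation}
For any $C^1$ function satisfying (\ref{strict}), the level $\kappa r^2/8$ is regular. Its sublevel set in $U$ is a compact subset of the interior of $U$, and it deformation retracts onto $S$ along the segments $[z,\pi(z)]$.

We have $\nabla G=\Gamma-v$, where $\Gamma(z)=\nabla f(z)+\kappa(z-\pi(z))$ is Lipschitz. By Rademacher's theorem and the area formula, $\Gamma$ maps the points at which it has no invertible derivative to a null set. Choose $v$ outside that set. Then $G$ has a nondegenerate Hessian at each critical point in $U$. These points are therefore isolated, and finite in number.

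We now smooth $G$. Let $z$ be a critical point and $G_2$ the second-order Taylor polynomial of $G$ at $z$. Let $\beta$ be a smooth cutoff supported in $B$ and equal to $1$ near $0$. Replace $G(w)$ by
\[
G(w)+\beta\big((w-z)/\delta\big)\big(G_2(w)-G(w)\big).
\]
On $z+\delta B$, the new gradient is $\nabla^2G(z)(w-z)+o(\norm{w-z})$, uniformly in $\delta$. So for small $\delta$ the change is $C^1$-small and creates no critical point. Do this at each critical point, and then take a close $C^1$ approximation by a smooth function, leaving it unchanged near those points. The result is a Morse function satisfying (\ref{strict}), with the same critical points and the same Hessians there. By \cite[Section 3]{milnor}, its sublevel set, and hence $S$, has the homotopy type of a CW complex with one $j$-cell for each critical point of index $j$.

It remains to bound the index of $G$ at a critical point $z$. Put $p=\pi(z)$ and
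\[
\nu=\kappa(z-p)=v-\nabla f(z).
\]
Then $\nu\in N_S(p)$ and $\norm{\nu+\nabla f(p)}\leq\eta$, so the hypothesis provides a subspace $W$. Since $\Gamma$ is differentiable at $z$, so is $\pi$. Denote its derivative by $P$. As $\pi(z\pm ty)=p\pm tPy+o(t)$, the range of $P$ lies in $\Lambda_S(p)$. Thus $P^{-1}(W)$ has codimension at most $m$ in $\R^n$.

Let $y\in P^{-1}(W)$, $h=Py$ and $q(t)=\pi(z+ty)$. Expanding $f(z+ty)$ and $d(z+ty)^2=\norm{z+ty-q(t)}^2$ gives
\[
G(z+ty)-G(z)=\frac{t^2}2\Big(\nabla^2f(z)[y]+\kappa\norm{y-h}^2\Big)-\ip{\nu,q(t)-p}+o(t^2).
\]
The expression in large parentheses is at least $\frac12\nabla^2f(z)[h]\geq\frac14\nabla^2f(p)[h]$. By (\ref{hyp}), $\nabla^2G(z)[y]\geq0$. Hence the index is at most $m$.
\end{proof}

Our Morse function will be a linear function of the shares plus a convex term. That term must control the directions along which the shares hardly move. The squared norm is not convex enough for our estimate, so we build a substitute one player at a time.

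\begin{lemma}\label{tie}
For every $c>0$ there is $\omega\in C^\infty(\R^n)$ such that
\begin{equation}\label{omega}
\nabla^2\omega(x)[h]>c\norm h\sum_{i=1}^N|\ip{\nabla_{x_i}\omega(x),h_i}|\qquad\text{for all }x\in C,\ h\neq0 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find a smooth $\varphi$ that satisfies (\ref{omega}) whenever $\ip{\nabla\varphi(x),h}=0$. This is the classical device of exponential convexification. For $\omega=e^{\sigma\varphi}$ we have
\[
\nabla\omega=\sigma\omega\nabla\varphi,\qquad\nabla^2\omega[h]=\sigma\omega\big(\nabla^2\varphi[h]+\sigma\ip{\nabla\varphi,h}^2\big),
\]
so compactness of $C\times\{\norm h=1\}$ gives (\ref{omega}) for large $\sigma$.

We use induction on $N$. For $N=1$, take $\varphi(x)=\norm x^2$. For $N>1$, write $x=(x_1,x')$ and $h=(h_1,h')$. Let $\omega'$ satisfy (\ref{omega}) for the players $2,\dots,N$, with constant $4c$. The inequality is preserved under positive scaling, so we may assume $\norm{\nabla\omega'}\leq1/c$ on $\prod_{i\geq2}C_i$. Put
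\[
\varphi(x)=\norm{x_1}^2+\omega'(x'),\qquad Q=\nabla^2\omega'(x')[h'],\qquad s=\sum_{i\geq2}|\ip{\nabla_{x_i}\omega'(x'),h_i}| .
\]
Then $c\norm{h'}s\leq Q/4$ and $cs\leq\norm{h'}$, whence $c^2s^2\leq Q/4$.

Suppose $h\neq0$ and $\ip{\nabla\varphi(x),h}=0$. Then $|\ip{\nabla_{x_1}\varphi(x),h_1}|\leq s$. So the right side of (\ref{omega}) for $\varphi$ is at most
\[
2cs\big(\norm{h_1}+\norm{h'}\big)\leq\norm{h_1}^2+c^2s^2+\frac Q2\leq\norm{h_1}^2+\frac34Q .
\]
This is strictly less than $2\norm{h_1}^2+Q=\nabla^2\varphi(x)[h]$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose (A1) and (A2) hold with $k\geq1$ shared constraints, and $X^*$ is weakly sharp. Then $X^*$ is homotopy equivalent to a finite CW complex of dimension at most $(N-1)(k-1)$. In particular, $H_j(X^*;\mathbb Z)=0$ for all $j>(N-1)(k-1)$.
\end{theorem}

\begin{proof}
Fix a unit vector $e\in\R^k$, and define $\ell\in\R^n$ by $\ell_i=2i\,A_i^Te$. With $K$ from Lemma \ref{curv}, put $c=16K(\norm\ell+1)$. Take $\omega$ from Lemma \ref{tie}, scaled so that $\norm{\nabla\omega}\leq1/2$ on $C$. Since (\ref{omega}) is strict, compactness gives $\eta\in(0,1/2]$ such that
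\begin{equation}\label{robust}
\nabla^2\omega(p)[h]\geq c\norm h\sum_i|\ip{\xi_i,h_i}|
\end{equation}
for all $p\in C$, $h\in\R^n$ and $\xi$ with $\norm{\xi-\nabla\omega(p)}\leq\eta$.

We apply Lemma \ref{morse} to $S=X^*$ and $f=\ip{\ell,\cdot}+\omega$. Let $p\in X^*$ and $\nu\in N_{X^*}(p)$ satisfy $\norm{\nu+\nabla f(p)}\leq\eta$. Write $\nu=-\ell-\xi$. Then (\ref{robust}) applies to $\xi$, and $\norm\nu\leq\norm\ell+1$. We claim that $\Lambda(p)$ has a subspace $W$ of codimension at most $(N-1)(k-1)$ on which
\begin{equation}\label{claim}
\sum_i\norm{A_i^Jh_i}\leq2\sum_i|\ip{\xi_i,h_i}| .
\end{equation}

Suppose first that some shared constraint is slack at $p$, so that $|J|\leq k-1$. Take
\[
W=\{h\in\Lambda(p)\mid A_i^Jh_i=0\text{ for all }i<N\}.
\]
Its codimension is at most $(N-1)|J|$. By (\ref{lin}), $A^J_Nh_N=0$ on $W$ as well, so (\ref{claim}) holds.

Suppose next that all shared constraints are binding. The vector $\nu$ is orthogonal to $\Lambda(p)=(\prod_i\Lambda_i)\cap\ker A$. Hence $\nu-A^T\mu$ is orthogonal to $\prod_i\Lambda_i$ for some $\mu\in\R^k$. With $\zeta_i=2i\,e+\mu$, this says that
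\begin{equation}\label{price}
\ip{\zeta_i,A_ih_i}=-\ip{\xi_i,h_i}\qquad\text{for all }i\text{ and }h_i\in\Lambda_i .
\end{equation}
Any two of the $\zeta_i$ are at distance at least $2$. So there is an index $j$ such that $\norm{\zeta_i}\geq1$ for all $i\neq j$. Take
\[
W=\{h\in\Lambda(p)\mid A_ih_i\in\R\zeta_i\text{ for all }i\neq j\}.
\]
This imposes $k-1$ linear conditions on each of $N-1$ players. For $h\in W$ and $i\neq j$, (\ref{price}) gives
\[
\norm{A_ih_i}\leq|\ip{\zeta_i,A_ih_i}|=|\ip{\xi_i,h_i}|.
\]
Since $A_jh_j=-\sum_{i\neq j}A_ih_i$, we obtain (\ref{claim}) again.

Finally, let $q(t)$ be an arc in $X^*$ from $p$ with velocity $h\in W$. Lemma \ref{curv}, (\ref{claim}) and (\ref{robust}) give
\[
\limsup_{t\downarrow0}\frac{\ip{\nu,q(t)-p}}{t^2}\leq\frac c8\norm h\sum_i|\ip{\xi_i,h_i}|\leq\frac18\nabla^2f(p)[h].
\]
This is (\ref{hyp}), and the theorem follows.
\end{proof}

For one shared constraint we can say more. We combine Theorem \ref{main} with the usual finite identification argument \cite{burke,dl} and an index count of the kind used in \cite{dr}.

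\begin{corollary}\label{one}
If $k\leq1$ and $X^*$ is weakly sharp, then $X^*$ is contractible.
\end{corollary}

\begin{proof}
Adding the constraint $0\leq1$ if necessary, we may assume $k=1$. By Theorem \ref{main}, $X^*$ is homotopy equivalent to a finite set. It remains to show that its Euler characteristic is $1$.

The map $R(x)=P_X(x-F(x))$, where $P_X$ is the projection onto $X$, is continuous and has fixed point set $X^*$. Let $x\in X$, $y=R(x)$, and let $p\in X^*$ be nearest to $y$. The projection inequality gives $\ip{F(x),y-p}\leq\ip{x-y,y-p}$. Hence
\[
\gamma\norm{y-p}\leq\ip{F(p),y-p}\leq\big(L\norm{x-p}+\norm{x-y}\big)\norm{y-p}.
\]
The factor in parentheses tends to $0$ with $d(x,X^*)$. So $R$ maps a neighbourhood of $X^*$ in $X$ into $X^*$.

Both $X$ and $X^*$ are compact neighbourhood retracts of $\R^n$. On such spaces, the total fixed point index of a self-map equals its Lefschetz number. The index on an open set is also unchanged by restriction to such a subspace containing the image of that open set \cite{gd}. Thus $R:X\to X$ and the identity of $X^*$ have the same Lefschetz number. The first is $1$, and the second is the Euler characteristic of $X^*$.
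\end{proof}

\begin{remark}
Weak sharpness cannot be omitted, even without shared constraints. Let $S\subseteq B$ be closed, let $s_0\in S$, and let $\phi$ be a smooth function with values in $[0,1]$ and zero set $S$. Take $C_1=C_2=B$ and
\[
\theta_1=\norm{x_1-x_2}^2,\qquad\theta_2=\norm{x_2-x_1-\phi(x_1)(s_0-x_1)}^2 .
\]
Then $X^*=\{(s,s)\mid s\in S\}$.
\end{remark}

\section{Games Attaining the Bound}\label{attain}

The bound in Theorem \ref{main} is zero when $N=1$ or $k=1$. In all other cases it is attained by an explicit game.

\begin{theorem}\label{example}
Let $N,k\geq2$. There is a game satisfying (A1) and (A2) such that $X^*$ is weakly sharp and $H_{(N-1)(k-1)}(X^*;\mathbb Z)\neq0$. Each loss can be taken $C^\infty$ and strongly convex in its owner's variable.
\end{theorem}

\begin{proof}
For $u=(u',u'')\in\R^2\times\R^{k-2}$, put
\[
\tau(u)=1-(\norm{u'}^2-2)^2-\norm{u''}^2,\qquad Y=\{u\in2B\mid\tau(u)\leq0\}.
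\]
The set $\{\tau\geq0\}$ is a tube around a circle. It lies in the interior of $2B$ and misses $\{u'=0\}$. Radial projection from a point where $\tau>0$ retracts $Y$ onto the boundary sphere of $2B$. Since $0$ is a regular value of $\tau$, there is $c_2>0$ with
\begin{equation}\label{eb}
d(u,Y)\leq c_2\,\tau_+(u)\qquad\text{for all }u\in2B,
\end{equation}
where $\tau_+=\max\{\tau,0\}$.

Let $g(u)=\sqrt{1+\norm u^2}$. Its Hessian is positive definite, so $g+\delta\tau_+=\max\{g,g+\delta\tau\}$ is convex on $2B$ for some $\delta\in(0,1]$. Let $Q$ be the skew-symmetric matrix that rotates $u'$ by a right angle and sends $u''$ to $0$. Define
\[
E(u)=-u+\beta(\tau(u))\,Qu,
\]
where $\beta(s)=e^{-1/s}$ for $s>0$ and $\beta(s)=0$ otherwise.

Each player $i<N$ chooses $x_i=(u_i,t_i)$ from
\[
C_i=\{(u,t)\mid u\in2B,\ g(u)+\delta\tau_+(u)\leq t\leq4\}.
\]
Player $N$ chooses $u_N\in C_N=2NB\subset\R^k$. The $k$ shared constraints are $\sum_ju_j\leq0$, and the losses are
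\[
\theta_N=\frac12\Big\lVert\sum_ju_j-\mathbf 1\Big\rVert^2,\qquad
\theta_i=\theta_N+\frac{t_i^2}2+\Big\langle u_i,E\Big(-\sum_{j\neq i}u_j\Big)\Big\rangle\quad(i<N).
\]
The Hessian of each loss in its owner's variable is the identity. Slater's condition holds with $u_i=0$ for $i<N$ and $u_N=-\mathbf 1/\sqrt k$.

We first determine $X^*$. Player $N$ can always achieve $\sum_ju_j=0$, and this is that player's unique best response. So the equality holds at every NNE. For any $x\in X$ satisfying it, and any $y=((v_i,s_i)_{i<N},v_N)\in X$,
\begin{equation}\label{split}
\ip{F(x),y-x}=\Big\lVert\sum_jv_j\Big\rVert_1+\sum_{i<N}\big[\ip{E(u_i),v_i-u_i}+t_i(s_i-t_i)\big].
\end{equation}
Since $v_N$ can cancel any choice of the other $v_i$, the point $x$ is an NNE iff each bracket is nonnegative on $C_i$.

Suppose this is so. The curve $\alpha\mapsto(e^{\alpha Q}u_i,t_i)$, $\alpha\in\R$, lies in $C_i$. Therefore
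\[
0=\ip{E(u_i),Qu_i}=\beta(\tau(u_i))\norm{u_i'}^2,
\]
which forces $u_i\in Y$. Varying $s_i$ alone then gives $t_i=g(u_i)$.

Conversely, let $u_i\in Y$ and $t_i=g(u_i)$. The Cauchy-Schwarz inequality gives $1+\ip{u_i,v_i}\leq g(u_i)g(v_i)$. So the bracket equals
\begin{equation}\label{bracket}
t_is_i-1-\ip{u_i,v_i}\geq t_i(s_i-g(v_i))\geq s_i-g(v_i)\geq\delta\tau_+(v_i)\geq0 .
\end{equation}
Hence
\[
X^*=\Big\{\Big((u_i,g(u_i))_{i<N},\,-\sum_{i<N}u_i\Big)\ \Big|\ u_1,\dots,u_{N-1}\in Y\Big\}.
\]
This set is homeomorphic to $Y^{N-1}$, which retracts onto a product of $N-1$ spheres of dimension $k-1$. Thus $H_{(N-1)(k-1)}(X^*;\mathbb Z)\neq0$.

It remains to verify weak sharpness. For $y\in X$, put
\[
\Delta=\Big\lVert\sum_jv_j\Big\rVert_1+\sum_{i<N}(s_i-g(v_i)).
\]
By (\ref{split}) and (\ref{bracket}), $\ip{F(p),y-p}\geq\Delta$ for every $p\in X^*$. For $i<N$, let $u_i\in Y$ be nearest to $v_i$. By (\ref{eb}), $\norm{v_i-u_i}\leq c_2\Delta/\delta$. Moreover, as $g$ is $1$-Lipschitz,
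\[
|s_i-g(u_i)|\leq\Delta+\norm{v_i-u_i},\qquad\Big\lVert v_N+\sum_{i<N}u_i\Big\rVert\leq\Delta+\sum_{i<N}\norm{v_i-u_i}.
\]
So $d(y,X^*)$ is at most a fixed multiple of $\Delta$. This gives condition (c) of Theorem \ref{equiv}.
\end{proof}

\begin{remark}
For $k=1$, the same construction with $\tau\equiv-1$ and $E(u)=-u$ gives a weakly sharp set of NNE that is a curved cube of dimension $N-1$. So ``contractible'' cannot be replaced by ``convex'' in Corollary \ref{one}.
\end{remark}

\subsection{Application to Finite Termination}

Call an iteration $x^{j+1}=T_j(x^j)$ \emph{continuous} if each $T_j:X\to X$ is continuous and fixes every NNE. Say that it \emph{terminates uniformly} if there is $m$ such that $x^m\in X^*$ for every $x^0\in X$.

The proximal point algorithm of \cite{sv} with parameters $0<r_j<1/L$ is continuous. Indeed, by concavity of $\psi_a$ in its second argument, its step is equivalent to $x^{j+1}=P_X(x^j-r_jF(x^{j+1}))$, and the right side is a contraction in $x^{j+1}$. Since $X$ is compact, a step estimate proportional to $d(x^0,X^*)^2$, as in \cite{sv}, implies uniform termination.

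\begin{corollary}
If $k\leq1$, every game with weakly sharp $X^*$ admits a continuous iteration that terminates uniformly. For all $N,k\geq2$, there is a game with weakly sharp $X^*$ that admits none.
\end{corollary}

\begin{proof}
If such an iteration exists, then $T_{m-1}\circ\dots\circ T_0$ retracts $X$ onto $X^*$, so $X^*$ is contractible. This fails for the game of Theorem \ref{example}. For $k\leq1$, Corollary \ref{one} shows that $X^*$ is a compact contractible neighbourhood retract, and hence an absolute retract. Any retraction of $X$ onto $X^*$ can then serve as $T_j$.
\end{proof}

The first assertion says only that there is no topological obstruction when $k\leq1$. It does not claim that the proximal point algorithm converges in that case.

\end{document}
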